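# Incentive Constraints on Reinforcement Learning in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players repeatedly play a finite game whose payoffs are subject to bounded additive noise. Each judges payoffs against the running average of his own past payoffs, so that aspirations and behavior adjust simultaneously. For the reinforcement rules of Bendor, Mookherjee and Ray (2001), we show that from any initial condition, long-run payoffs are individually rational and undominated by any action pair, up to the size of the noise. If the rules are smooth and the game is generic, an action pair is locally stable, uniformly in small noise, if and only if it is efficient, is individually rational, and passes an explicit test on the gains from the search that follows a deviation. At vertices of the Pareto frontier the test reduces to one incentive constraint for each player.

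We then consider win-stay, lose-redraw rules that respond at first order to small disappointments, in symmetric games with a unique, symmetric joint optimum and payoffs in a given range. With two players, such a rule makes the optimum stable in every one of these games if and only if the probability of a redraw is proportional to the disappointment. With three or more players, no such rule does.

## 1 Introduction

Players who repeat what satisfies them and abandon what disappoints them may come to cooperate, even when cooperation is strictly dominated. Bendor, Mookherjee and Ray (2001), henceforth BMR, developed this observation into a theory for arbitrary finite two-player games. Its central notion is the *pure stable outcome* (pso). Up to ties in payoffs, the pso's are the efficient, individually rational action pairs, together with the "protected" Nash equilibria, at which a deviation cannot hurt the opponent. Whether an efficient pair qualifies does not depend on the size of the temptation to deviate from it.

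That theory has three restrictions. Aspirations are frozen during each of a sequence of infinitely long rounds. Payoffs are deterministic. And convergence in general games is established only from suitable initial aspirations. BMR raise all three as subjects for further work. In particular, they ask whether simultaneous adjustment of aspirations and behavior refines the set of pso's in general games, as it does in the Prisoners' Dilemma of Karandikar, Mookherjee, Ray and Vega-Redondo (1998).

We study a model without these restrictions. Aspirations are running averages, they may start anywhere, and payoffs are random. In this model temptation matters.

The reason is as follows. A player whose aspiration equals his average payoff is sometimes disappointed by bad luck. He experiments, which may provoke his opponent to experiment, and a period of search follows before the original outcome is restored. If the search is profitable on average for the player who began it, his aspiration rises. He is then disappointed more often and begins more searches. By averaging his payoffs he weighs the gain from a deviation against the subsequent punishment, although he knows nothing about the game or his opponent.

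There are three main results.

The first is global. Under BMR's assumptions on reinforcement, long-run payoffs in every finite two-player game are almost surely individually rational and undominated by any action pair, up to the size of the noise. Small noise therefore eliminates every strictly Pareto-dominated protected equilibrium.

The second characterizes the locally stable action pairs, for smooth rules in generic games. They are the efficient, individually rational pairs that satisfy a condition on a $2\times2$ matrix of gains from search. At a vertex of the Pareto frontier, the condition is that each player's expected total gain from starting a search be smaller than the disappointment that prompts it. In this setting BMR's refinement question has an affirmative answer. The refinement can, however, be empty, even in a Prisoners' Dilemma.

The third asks whether some rule of behavior guarantees that cooperation meets these constraints. We consider players who keep a satisfactory action, and otherwise redraw at random with a probability that depends on the shortfall and has positive slope at zero. We consider symmetric games with a unique, symmetric joint optimum and payoffs in a given range. If the redraw probability is *proportional* to the shortfall, the optimum is stable in every such two-player game, whatever the number of actions. Every other rule in the class fails in some such game. With three or more players, all of them fail.

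Section 2 presents the model and Section 3 the global result. Section 4 defines stability and the gains from search, and Section 5 gives the characterization. Section 6 studies proportional rules. Sections 7 to 10 contain applications, related literature, the extension to more players, and concluding comments. Proofs are in the Appendix.

## 2 Reinforcement Behavior with Evolving Aspirations

Players A and B choose actions $a$ and $b$ from finite sets. The pair $c=(a,b)$ has expected payoffs $h(c)=(f(c),g(c))$. The pure strategy maxmin payoffs are $\underline H=(\underline F,\underline G)$. A pair is *individually rational* (IR) if $h(c)\ge\underline H$, and *efficient* if no other pair Pareto dominates it. The game is *generic* if $f$ and $g$ are both one-to-one. On payoff vectors, $|\cdot|$ is the maximum norm.

The *state* of play is a pair $\gamma=(\alpha,\beta)$ of mixed actions, from which the players draw independently. Let $\Gamma$ be the set of states. We write $\gamma(c)$ for the probability of $c$, $h(\gamma)$ for the expected payoff, and $\delta_a,\delta_b,\delta_c$ for pure states.

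### 2.1 Reinforcement and Inertia

We describe A's rule. B's rule may differ but satisfies the same assumptions. Suppose that A has state $\alpha$ and aspiration $F$, plays $a$, and receives $u$. He is *satisfied* if $u\ge F$ and *disappointed* otherwise. His next state is

$$L^A(\alpha,a,u,F)=\epsilon\,\delta_a+(1-\epsilon)R^A(\alpha,a,u,F),\tag{1}$$

where $\epsilon\in(0,1)$ measures inertia. Throughout, $R^A$ is continuous, is nonexpansive in $\alpha$ for some fixed norm, and satisfies:

**Positive Reinforcement (PR).** If $u\ge F$, then $R^A$ gives $a$ probability at least $\alpha(a)$.

**Negative Reinforcement (NR).** If $u<F$, then $R^A$ gives positive probability to each $a'\ne a$.

Two further assumptions are used where indicated.

**Total Mixing (TM).** If $\alpha$ is totally mixed, so is $R^A(\alpha,a,u,F)$.

**Smoothness (S).** For each $a$, $R^A$ is continuously differentiable in $(\alpha,u,F)$ on each of the closed regions $\{u\ge F\}$ and $\{u\le F\}$.

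BMR's assumptions imply all of these except (S), which allows a kink at $u=F$.

For examples, let $s:\mathbb R\to[0,1-\epsilon]$ vanish on $(-\infty,0]$, be positive on $(0,\infty)$, and be continuously differentiable on $[0,\infty)$. Write $s'(0)$ for its right derivative at zero. Let $\nu$ be a totally mixed action, and let $d=F-u$ be the shortfall. The rule $R^A=(1-s(d))\alpha+s(d)\nu$, of Bush–Mosteller type, satisfies every assumption above. The *switching rule*

$$L^A=(1-s(d))\,\delta_a+s(d)\,\nu\tag{2}$$

satisfies all but (TM). Under (2) a player *redraws* his action from $\nu$ with probability $s(d)$, and otherwise keeps it.

### 2.2 Random Payoffs and Aspirations

Realized payoffs at date $t=0,1,\dots$ are $h(c_t)+\xi_t$. The shocks $\xi_t=(\xi^A_t,\xi^B_t)$ are i.i.d. and independent of play up to and including date $t$. Each coordinate is bounded, has mean zero, and is not identically zero. The *size* $\sigma$ of the noise is the essential supremum of $|\xi_t|$. There are no other trembles.

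Aspirations $H_t=(F_t,G_t)$ are revised after every play:

$$H_{t+1}=H_t+\frac{1}{n+t+1}\big(h(c_t)+\xi_t-H_t\big).\tag{3}$$

Thus $H_t$ is the average realized payoff, with the initial aspiration counted as $n\ge1$ observations. An *initial condition* is a pair $(\gamma_0,H_0)$.

## 3 Long-Run Payoffs from Arbitrary Aspirations

**PROPOSITION 1.** *Assume (TM). Take any finite game, any noise of size $\sigma$, any $n$ and any initial condition. Almost surely, every limit point $H$ of $(H_t)$ satisfies:*

*(i) $H\ge\underline H-(\sigma,\sigma)$;*

*(ii) there is no action pair $c$ with $h(c)\gg H+(\sigma,\sigma)$.*

If aspirations violate (i) or (ii), play finds an action, or a pair of actions, that satisfies its users even under the worst shock. A player who is never disappointed earns strictly more than his aspiration on average, so his aspiration rises. In BMR's model an inefficient protected equilibrium survives because it can be left only if both players experiment together. Here both aspirations keep rising until both players do.

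## 4 Stable Outcomes and the Gains from Search

From now on we assume (S). We call an outcome stable if small disturbances to aspirations die out, and the lasting effect of noise is proportional to its size.

**Definition.** An action pair $c$ is *stable* if there are $r,K,\rho>0$ such that, for every noise of size $\sigma\le r$, the probability that

$$|H_t-h(c)|\le K\Big[\Big(\frac{n}{n+t}\Big)^{\rho}|H_0-h(c)|+\sigma\Big]\quad\text{for all }t\tag{4}$$

tends to one as $n\to\infty$, uniformly over initial conditions with $|H_0-h(c)|\le r$.

We shall determine stability from a simpler process. In the *frozen process at $c$*, there is no noise and aspirations are fixed at $h(c)$. Call $c$ *recoverable* if, from every state, this process plays $c$ at some date with positive probability. For such a pair, define

$$V(\gamma)=E_\gamma\sum_{t=0}^\infty\big(h(c_t)-h(c)\big),\tag{5}$$

where the expectation refers to the frozen process. This is the vector of total undiscounted gains from a search that starts at $\gamma$, relative to staying at $c$.

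**PROPOSITION 2.** *(a) If $c$ is recoverable, then the frozen process almost surely plays $c$ from some date on, and $V$ is finite and continuously differentiable.*

*(b) Under (TM), every efficient IR pair of a generic game is recoverable.*

Suppose the players are at rest at a recoverable pair $c=(a,b)$, and A suffers a single disappointment $d$. His state becomes $\alpha_d=L^A(\delta_a,a,f(c)-d,f(c))$. For $i=A,B$, put

$$W_{iA}=\lim_{d\downarrow0}\frac{V_i(\alpha_d,\delta_b)}{d},\tag{6}$$

and define $W_{iB}$ in the same way. Thus $W_{ij}$ is the total gain to $i$ per unit of disappointment suffered by $j$. We call $W$ the *gain matrix* at $c$.

For switching rules, $V$ is linear in each player's state and is found by solving finitely many linear equations. In that case

$$W_{AA}=s_A'(0)\,M_A,\qquad M_A=V_A(\nu_A,\delta_b).\tag{7}$$

Here $M_A$ is A's expected total gain from one random deviation, including all its repercussions.

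## 5 Characterization of Stable Outcomes

Let $x^+$ be the coordinatewise positive part of $x$. A vector $x\ne0$ is a *self-sustaining disturbance* if

$$Wx^+=\lambda x\quad\text{for some }\lambda\ge1.\tag{8}$$

To interpret this, think of $x$ as the excess of aspirations over $h(c)$. A player with $x_i>0$ is disappointed at $c$, and the resulting searches earn him at least $x_i$. A player with $x_i\le0$ gains nothing from them. Such a disturbance exists exactly when either $W_{ii}\ge1$ and $W_{ji}\le0$ for some $i\ne j$, or $W$ has a strictly positive eigenvector with eigenvalue at least one.

Call $c$ a *frontier outcome* if it is the unique maximizer of $p_Af+p_Bg$ for some weights $p\gg0$.

**PROPOSITION 3.** *(a) A recoverable pair is stable if and only if it has no self-sustaining disturbance.*

*(b) A recoverable frontier outcome is stable if and only if*

$$W_{AA}<1\quad\text{and}\quad W_{BB}<1.\tag{9}$$

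*(c) Under (TM), an action pair of a generic game is stable if and only if it is efficient, is IR, and has no self-sustaining disturbance.*

We call the inequalities (9) the players' *incentive constraints*. If no strategy gives A a positive expected total gain against B's frozen rule, then $W_{AA}\le0$ and A's constraint holds. For switching rules with $s_A'(0)>0$, the constraint reads $M_A<1/s'_A(0)$. As A becomes very sensitive to small disappointments, this approaches the familiar requirement that a deviation not pay. At the other extreme, if neither rule responds at first order to disappointment, then $W=0$ and the constraints are slack.

In the setting of part (c), Proposition 2 shows that $\delta_c$ is the only long-run distribution at aspirations $h(c)$. Every stable outcome is therefore a pso in BMR's sense.

Stability is a local notion, but it has consequences from distant initial conditions too.

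**PROPOSITION 4.** *Let $c$ be recoverable.*

*(a) Suppose $c$ is stable. There is $K$ such that, for all sufficiently small noise, every $n$, every $H_0$ and every $\gamma_0$ with $\gamma_0(c)>0$, the following has positive probability: $\limsup|H_t-h(c)|\le K\sigma$, and the lower long-run frequency of $c$ is at least $1-K\sigma$.*

*(b) Suppose $c$ is a frontier outcome and $W_{AA}>1$. There is $r>0$ with the following property. If $H_0=h(c)+(d,0)$ with $d>0$, and the noise is sufficiently small given $d$, then the probability that $\sup_t|H_t-h(c)|>r$ tends to one as $n\to\infty$.*

*(c) Suppose in addition to (b) that $W_{BB}<1$. Fix a random variable $\zeta$ with mean zero and $\operatorname{ess\,sup}|\zeta|=1$. There are $r,\eta>0$ such that, if $\sigma\le r$, $\xi^A$ is distributed as $\sigma\zeta$, and $|\xi^B|\le\eta\sigma$, then for every $n$ and every initial condition,*

$$\limsup_t|H_t-h(c)|>r\quad\text{almost surely.}$$

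The distance $r$ in (b) and (c) does not shrink with the noise.

## 6 Proportional Switching

A switching rule is *proportional* on $[0,D]$ if $s(d)=\kappa d$ there, for some $\kappa>0$. Such rules sharply restrict which incentive constraints can fail.

**PROPOSITION 5.** *Let $c$ and $c'$ be recoverable frontier outcomes of any finite game. Suppose both players use switching rules that are proportional over the shortfalls arising at aspirations $h(c)$ and $h(c')$. Their slopes and redraw distributions may differ. If A's constraint fails at $c$ and B's fails at $c'$, then $f(c)<f(c')$. In particular, the two constraints never fail at the same outcome.*

The proof has two steps. First, under a proportional rule each redraw is preceded, on average, by $1/\kappa$ units of disappointment. At a frontier outcome one player's gains are limited by the other's disappointments. So a search can be profitable only if the opponent has to do enough of the redrawing.

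Second, the two players' counts of redraws trace out a path in a planar lattice. The path on which A starts every search can be coupled with the path on which B does so that the two never cross. Hence a player cannot lower his share of the redrawing by being the one who starts.

Call a symmetric game a *cooperation game* if a symmetric profile $c^*$ is the unique maximizer of the sum of payoffs. It has *range $D$* if every payoff lies within $D$ of the payoff at $c^*$.

**PROPOSITION 6.** *Fix $D>0$. Suppose both players use a switching rule with uniform redraws and the same function $s$, where $s'(0)>0$. Then $c^*$ is stable in every two-player cooperation game of range $D$ if and only if $s$ is proportional on $[0,D]$. The "if" statement also holds for any common totally mixed redraw distribution.*

Sufficiency follows from Proposition 5, since by symmetry the two constraints hold or fail together. For necessity, observe that a redraw prompted by a shortfall $d$ costs $d/s(d)$ in accumulated disappointment. If this ratio is not constant, there is a game in which the deviator's redraws are cheap and his victim's are expensive.

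## 7 Applications

### 7.1 Common Interest

Suppose one pair $c^*$ pays each player at least $\Delta>0$ more than any other pair does, and assume (TM). If $z_t$ is the frequency of the other pairs up to date $t$, then almost surely both coordinates of $H_t-h(c^*)$ are at most $-\Delta z_t+o(1)$. Proposition 1 gives $\limsup z_t\le\sigma/\Delta$ almost surely, from every initial condition. This covers BMR's example of a common interest game with an inefficient pso.

### 7.2 The Prisoners' Dilemma

Consider the following game, where $0<\pi<\ell$ and $0<\tau_i<\ell$.

| | C | D |
|---|---|---|
| **C** | $0,\ 0$ | $-\ell,\ \tau_B$ |
| **D** | $\tau_A,\ -\ell$ | $-\pi,\ -\pi$ |

Let a satisfied player keep his action. Let a disappointed player change it with a probability that depends smoothly on the shortfall, has slope $\kappa$ at zero, and equals $q\in(0,1)$ for shortfalls of at least $\pi$. Then CC is a recoverable frontier outcome. A's total gains $v$ from the other three pairs satisfy

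$$v_{DC}=\frac{\tau_A}{q}+v_{DD},\qquad v_{CD}=-\frac{\ell}{q}+v_{DD},$$

$$v_{DD}=-\pi+q(1-q)(v_{DC}+v_{CD})+(1-q)^2v_{DD}.$$

Since $W_{AA}=\kappa v_{DC}$, and similarly for B,

$$W_{ii}=\frac{\kappa}{q^2}\big[\tau_i-\pi-(1-q)\ell\big].$$

As $\kappa\to\infty$ and $q\to1$, the boundary of the stable region tends to $\tau_i=\pi$. This is also the boundary of the region in which win-stay, lose-shift is an equilibrium for patient players.

Now take $\pi=1$, $\ell=3$, $\tau_A=2$, $\tau_B=1$, $q=0.9$ and $\kappa=2$. Then $W_{AA}>1$ and $W_{BB}<0$. Mix each rule with a small weight on the player's previous state, so that (TM) holds. Both inequalities persist (see the remark after the proof of Proposition 2). The game has two pso's, CC and DD, but no stable outcome.

Propositions 1 and 4(c) give more. There is $\delta>0$ such that, for suitable arbitrarily small noise and from every initial condition, almost surely no action pair has lower long-run frequency above $1-\delta$.

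### 7.3 Oligopoly

Consider a symmetric duopoly with finitely many prices or quantities, in which a symmetric pair uniquely maximizes joint profit. Let the firms use the same switching rule, proportional over the range of payoffs. By Proposition 6, full collusion is stable, with no further assumption on demand or costs. By Proposition 4(a), under small noise it prevails with positive probability from any aspirations and any totally mixed initial state.

## 8 Related Literature

The class of rules comes from BMR, as does the argument that a mutually satisfactory pair is eventually found and retained. Karandikar, Mookherjee, Ray and Vega-Redondo (1998) study simultaneous adjustment in a class of $2\times2$ games, with geometric averaging and vanishing trembles in aspirations. Chasparis, Arapostathis and Shamma (2013) extend that approach to many players, and obtain efficiency in a class of coordination games. Their switching probabilities are proportional to the shortfall up to a cap, so the proportional rule itself is not new. Chasparis (2025) reduces a different aspiration-based scheme with noisy payoffs to a finite Markov chain. Arieli and Babichenko (2012) obtain approximate efficiency in generic two-player games when players test blocks of play against their average payoff plus a margin.

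The closest work is Cho and Matsui (2005). They take aspirations to be running averages and use stochastic approximation to describe the limits of a satisficing rule in symmetric $2\times2$ games. They show that cooperation emerges in the Prisoners' Dilemma if and only if the gain from defection is modest. The finding that temptation can upset cooperation among such learners is therefore theirs. Proposition 3 identifies the operative condition for arbitrary numbers of actions, asymmetric payoffs and general smooth rules, though it is a local result and does not subsume their classification. We know of no antecedent for Propositions 5 to 7.

Proposition 6 is in the spirit of Schlag (1998), who singles out proportional imitation by its performance in all decision problems of a class. The experiment that defines $M_A$, in which a deviation is forced and the response is traced, is the one Calvano, Calzolari, Denicolò and Pastorello (2020) perform numerically on pricing algorithms.

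Several of the tools are standard. Lemma 1 is an averaging result of the kind in Benaïm, Hofbauer and Sorin (2005) and Borkar (2006). The derivative estimate behind Proposition 2 is a Doeblin–Fortet inequality, as used by Norman (1972). Lemma 3 uses the Poisson equation method of Benveniste, Métivier and Priouret (1990). Equation (14) is a threshold-linear system, a class studied by Hahnloser, Seung and Slotine (2003). Non-crossing couplings of planar paths are a common device in probability.

## 9 Extension to More Players

The model and the definitions of stability and of a cooperation game make sense for any number of players. The argument for Proposition 5 uses planarity, however, and its consequence for cooperation does not extend.

**PROPOSITION 7.** *Fix $J\ge3$ and $D>0$. Suppose all players use a switching rule with uniform redraws and the same function $s$, where $s'(0)>0$. There is a $J$-player cooperation game of range $D$ in which $c^*$ is not stable.*

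In the example, a deviator exploits several opponents at once. He continues to profit from the others after the first has found a defense.

## 10 Concluding Comments

BMR observe that reinforcement learners react to deviations much as if they were following a repeated game strategy. When aspirations track noisy payoffs, those reactions must also be severe enough to limit the gain from deviating. Between two identical proportional switchers in a cooperation game they always are. Under other switching rules, or in larger groups, they need not be.

Three limits of the analysis should be noted. Proposition 1 locates the limit points of aspirations but does not assert convergence, and we have not classified mixed steady states or cycles. The almost sure statement in Proposition 4(c) requires one constraint to hold and the other to fail strictly; when both fail strictly we prove only the instability in Proposition 4(b). Finally, our answer to the refinement question concerns running averages and payoff noise. We make no claim about geometric averaging with trembles that vanish first.

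## Appendix: Proofs

The letter $K$ denotes a constant that may change from line to line. We use two observations from BMR.

**(O1)** By (NR) and inertia, a disappointed player's next state is totally mixed. Under (TM) it remains so.

**(O2)** By (PR) and inertia, a player who has been satisfied with the same action for $k$ successive dates drops it with probability at most $(1-\epsilon)^k$. Hence an action that is sure to satisfy its user, or a pair that is sure to satisfy both players, is repeated forever once played, with probability at least $p_0=\prod_{k\ge1}(1-(1-\epsilon)^k)^2>0$.

Fix the noise. Let $P_H$ be the transition operator on $\Gamma$ when aspirations are held at $H$. For continuous $\phi$, the function $P_H\phi(\gamma)$ is jointly continuous in $(\gamma,H)$. Therefore

$$\Pi(H)=\Big\{\int h\,d\mu:\ \mu\text{ is an invariant probability measure of }P_H\Big\}$$

has a closed graph. Fix a compact rectangle $\mathcal X$ containing all realized payoffs and the initial aspirations under consideration. A *mean path* is an absolutely continuous path in $\mathcal X$ satisfying $\dot H\in\Pi(H)-H$ almost everywhere.

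Put $w_t=1/(n+t+1)$ and $\theta_t=\sum_{k<t}w_k$, so that

$$\frac n{n+t}\le e^{-\theta_t}\le\frac{2n}{n+t}.\tag{10}$$

Let $\bar H$ be the piecewise linear path with $\bar H(\theta_t)=H_t$.

**LEMMA 1.** *Fix $T,\delta>0$. Say that $\theta$ is regular if $\bar H$ is uniformly within $\delta$ of some mean path on $[\theta,\theta+T]$.*

*(a) Almost surely, every sufficiently large $\theta$ is regular.*

*(b) The probability that every $\theta\ge0$ is regular tends to one as $n\to\infty$, uniformly over initial conditions in $\Gamma\times\mathcal X$.*

**Proof.** Let $\phi_1,\phi_2,\dots$ be dense in $C(\Gamma)$, and define the martingales

$$Z^0_t=\sum_{k<t}w_k\big(h(c_k)+\xi_k-h(\gamma_k)\big),\qquad Z^j_t=\sum_{k<t}w_k\big(\phi_j(\gamma_{k+1})-P_{H_k}\phi_j(\gamma_k)\big).$$

Call a window $[\theta,\theta+T]$ of a realization *$j$-good* if on it every step $w_k$, and the oscillation of each of $Z^0,\dots,Z^j$, is at most $1/j$. We claim that for some $j$, every $j$-good window begins at a regular time, whatever the realization, $n$ and the initial condition.

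If not, choose an offending window for each $j$ and translate it to $[0,T]$. The paths are uniformly Lipschitz. Along a subsequence they converge uniformly to a path $H(\cdot)$, and the occupation measures of time and state converge weakly to a measure $d\theta\,\mu_\theta(d\gamma)$. From (3) and the bound on $Z^0$,

$$H(\theta)-H(0)=\int_0^\theta\Big(\int h\,d\mu_{\theta'}-H(\theta')\Big)d\theta'.$$

Since the steps decrease, summation by parts bounds any sum of consecutive terms $w_k(\phi_i(\gamma_{k+1})-\phi_i(\gamma_k))$ in the window by $2\|\phi_i\|_\infty/j$. With the bound on $Z^i$, this gives

$$\int_0^\theta\!\!\int\big(P_{H(\theta')}\phi_i-\phi_i\big)\,d\mu_{\theta'}\,d\theta'=0\quad\text{for all }i\text{ and }\theta.$$

So $\mu_\theta$ is invariant for $P_{H(\theta)}$ for almost every $\theta$, and $H(\cdot)$ is a mean path. This contradiction proves the claim.

Each of the finitely many martingales involved has variance at most $K\sum_kw_k^2\le K/n$. Almost sure martingale convergence gives (a), and Doob's maximal inequality gives (b). ∎

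Let $-\sigma_i$ be the lowest point in the support of $\xi^i$. Then $0<\sigma_i\le\sigma$.

**LEMMA 2.** *Assume (TM), and let $y\in\Pi(H)$.*

*(a) If $F\le\underline F-\sigma_A$, then $y_A\ge F+\sigma_A$. The same holds for B.*

*(b) If $H\gg\underline H-(\sigma_A,\sigma_B)$ and $h(c)\ge H+(\sigma_A,\sigma_B)$ for some $c$, then $y\ge H+(\sigma_A,\sigma_B)$.*

**Proof.** Consider the stationary process that generates $y$. By Poincaré's recurrence theorem, a player who is disappointed at date 0 is almost surely disappointed infinitely often.

(a) A's maxmin action is sure to satisfy him. If he is disappointed at date 0, then by (O1) and (O2) he plays that action forever after with positive probability. So disappointment has probability zero. Since the shock is independent of the pair played, every pair $c'$ played with positive probability has $f(c')-\sigma_A\ge F$.

(b) Suppose A is disappointed at date 0, when B plays $b_0$. Some $a'$ has $g(a',b_0)\le\underline G<G+\sigma_B$. By (O1) and inertia, with positive probability $(a',b_0)$ is played at date 1 and B is disappointed. Both states are then totally mixed at date 2. So with positive probability $c$ is played from then on, and nobody is disappointed again. Hence A is disappointed with probability zero, and likewise B. Conclude as in (a). ∎

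**Proof of Proposition 1.** By Lemma 2(a), compactness and the closed graph of $\Pi$, there is $\eta>0$ such that $y_A-F\ge\sigma_A/2$ whenever $H\in\mathcal X$, $y\in\Pi(H)$ and $F\le\underline F-\sigma_A+\eta$. The same holds for B. So after a uniformly bounded time, every mean path satisfies $H\gg\underline H-(\sigma_A,\sigma_B)$ permanently.

For each $c$, put $m_c(H)=\max\{F-f(c)+\sigma_A,\ G-g(c)+\sigma_B\}$. From that time on, Lemma 2(b) shows that $m_c$ increases at rate at least $\min(\sigma_A,\sigma_B)$ while it is negative. Hence there is $T$ such that every mean path of length $T$ ends in the closed set

$$\{H:\ H\ge\underline H-(\sigma_A,\sigma_B),\ \ m_c(H)\ge0\text{ for all }c\}.$$

By Lemma 1(a), applied along a sequence $\delta\to0$, almost surely every limit point of $H_t$ lies in this set. ∎

**Proof of Proposition 2.** (a) The probability of playing $c$ within a given number of dates is continuous in the initial state. By compactness, it is bounded away from zero for some fixed number of dates. So the wait for $c$ has an exponential tail, uniformly in the state.

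Let a *trial* consist of a wait for $c$, the ensuing run of $c$, and the play that ends the run, if there is one. Let $l$ be its length. By (O2), $\Pr(l<\infty)\le1-p_0$, and $\Pr(k<l<\infty)$ decays exponentially in $k$, uniformly in the state. Thus for some $z>1$ we have $E[z^l;\,l<\infty]\le1-p_0/2$ and $E[z^{\text{wait}}]\le K$ in every state. The last date at which $c$ is not played is at most the total length of the finite trials plus one wait. Summing over the number of finite trials shows that it has a uniformly bounded exponential moment. Therefore

$$\sup_\gamma{\Pr}_\gamma(c_t\ne c)\le Kz^{-t}.$$

Let $P$ be the operator of the frozen process. It has the form $P\phi(\gamma)=\sum_{c'}\gamma(c')\phi(L_{c'}(\gamma))$. Each $L_{c'}$ is continuously differentiable by (S), and is $(1-\epsilon)$-Lipschitz in the maximum of the players' two norms. Differentiating gives

$$\|DP\phi\|_\infty\le(1-\epsilon)\|D\phi\|_\infty+K\|\phi\|_\infty.$$

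For $\phi=h-h(c)$ we have shown that $\|P^t\phi\|_\infty$ decays exponentially. By the last inequality, so does $\|DP^t\phi\|_\infty$. Hence $V=\sum_tP^t\phi$ is continuously differentiable.

The same argument applies to $U=\sum_tP^t\chi$, where $\chi(\gamma)=1-\gamma(c)$. We record that

$$V-PV=h-h(c),\qquad U-PU=\chi,\qquad V(\delta_c)=0.\tag{11}$$

(b) Let $c=(a,b)$ be efficient and IR, and suppose $(a_0,b_0)\ne c$ is played at date 0. Somebody is disappointed, say A, whose state is totally mixed from then on. If $b_0=b$, then $c$ may be played at date 1. Otherwise some $a'$ has $g(a',b_0)\le\underline G\le g(c)$, and genericity gives $g(a',b_0)<g(c)$. This pair may be played at date 1, and then $c$ may be played at date 2. ∎

*Remark.* Replace $L^A$ by $(1-\omega)L^A+\omega\alpha$, and do the same for B. For $\omega\in(0,1)$ the new rules have the form (1), with inertia $(1-\omega)\epsilon$, and satisfy all the assumptions including (TM). The bounds in (a) are uniform for small $\omega\ge0$, and each term of the series for $DV$ is continuous in $\omega$. So $W$ is continuous at $\omega=0$, as used in Section 7.2.

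For the remaining local arguments, fix a recoverable $c$. Write $x=H-h(c)$ and $\psi_i(x)=E(x_i-\xi^i)^+$. Note that $|\psi(x)-x^+|\le\sigma$.

**LEMMA 3.** *As $e=|x|+\sigma\to0$, uniformly over noise distributions and over $y\in\Pi(H)$,*

$$y-h(c)=W\psi(x)+o(e).\tag{12}$$

**Proof.** The rules are Lipschitz on compact sets, and $U$ and $V$ are Lipschitz. So for $e\le1$,

$$\|(P_H-P)U\|_\infty+\|(P_H-P)V\|_\infty\le Ke.\tag{13}$$

Let $\mu$ be the invariant measure that generates $y$. By (11) and invariance,

$$\int\chi\,d\mu=\int(P_H-P)U\,d\mu\le Ke,\qquad y-h(c)=\int(P_H-P)V\,d\mu.$$

States with $\chi>\sqrt e$ have mass at most $K\sqrt e$, and so contribute $O(e^{3/2})$ to the last integral. At the other states, plays of pairs other than $c$ also contribute $O(e^{3/2})$. It remains to consider a play of $c$ at a state within $K\sqrt e$ of $\delta_c$.

By (PR), $L^A(\delta_a,a,u,F)=\delta_a$ whenever $u\ge F$. Consider the differential of $L^A$ in $(u,F)$ at $\alpha=\delta_a$, $u=F=f(c)$. On the satisfied side it is zero. On the disappointed side it vanishes along the diagonal, so it equals $(dF-du)k_A$ for some vector $k_A$. The segment from $(f(c),f(c))$ to $(f(c)+\xi^A,f(c)+x_A)$ lies on one side of the diagonal. By (S), therefore,

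$$L^A(\alpha,a,f(c)+\xi^A,F)-L^A(\alpha,a,f(c),f(c))=(x_A-\xi^A)^+k_A+o(e).$$

The same holds for B. Both next states tend to $\delta_c$, and by (6) the columns of $W$ are $DV(\delta_c)(k_A,0)$ and $DV(\delta_c)(0,k_B)$. Since $DV$ is continuous, $(P_H-P)V=W\psi(x)+o(e)$ uniformly on $\{\chi\le\sqrt e\}$. ∎

Let $\Phi$ be the flow of the Lipschitz, positively homogeneous system

$$\dot x=-x+Wx^+.\tag{14}$$

Put $\bar x=\bar H-h(c)$. By Lemma 3, mean paths near $h(c)$ satisfy (14) up to an error $o(|x|)+O(\sigma)$. Gronwall's inequality and Lemma 1(b), with $\delta=\sigma$, now give the following estimate.

*For every $T>0$ and $\omega\in(0,1)$ there is $r>0$ such that, for each noise of size $\sigma\le r$, with probability tending to one as $n\to\infty$,*

$$|\bar x(\theta+\theta')-\Phi_{\theta'}\bar x(\theta)|\le\omega|\bar x(\theta)|+K_T\,\sigma\quad\text{whenever }|\bar x(\theta)|\le r,\ \ 0\le\theta'\le T.\tag{15}$$

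Here $K_T$ does not depend on $\omega$ or the noise, and the convergence is uniform over bounded sets of initial conditions.

**LEMMA 4.** *If there is no self-sustaining disturbance, there is $T$ such that $|\Phi_Tx|\le|x|/4$ for all $x$.*

**Proof.** By homogeneity, the direction $x/\|x\|_2$ follows an autonomous Lipschitz flow on the circle. Its rest points are the directions with $Wx^+=\lambda x$ for some real $\lambda$, and these include the negative quadrant. On a circle with a rest point, every orbit converges to a rest point. The growth rate of $\|x\|_2$ therefore converges to $\lambda-1$ for some such $\lambda$, and this is negative by hypothesis. So every solution tends to zero.

By continuity and compactness, there are finitely many positive times such that every unit vector has its norm at least halved at one of them. By homogeneity these intervals can be concatenated, which gives uniform exponential decay. ∎

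**Proof of Proposition 3.** (a) Suppose there is no self-sustaining disturbance. Take $T$ from Lemma 4 and $\omega=1/4$. On the event (15),

$$|\bar x((k+1)T)|\le\tfrac12|\bar x(kT)|+K_T\sigma$$

as long as $|\bar x(kT)|\le r$. If $|\bar x(0)|$ and $\sigma$ are small enough, induction gives $|\bar x(kT)|\le2^{-k}|\bar x(0)|+2K_T\sigma\le r$ for all $k$. Using (15) at intermediate times, and then (10), we obtain (4).

Conversely, suppose that $c$ is stable with constants $K,\rho$, and that $x$ satisfies (8) with $|x|=1$. Then $\Phi_\theta x=e^{(\lambda-1)\theta}x$. Choose $T$ with $Ke^{-\rho T}\le1/4$, and take $\omega=1/4$, $\bar x(0)=dx$ and $\sigma=d^2$. For small $d>0$ and large $n$, both (4) and (15) hold with probability close to one. But (15) gives $|\bar x(T)|\ge3d/4-K_Td^2$, while (4) and (10) give $|\bar x(T)|\le d/4+Kd^2+o(1)$ as $n\to\infty$. These are incompatible for small $d$.

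(b) Let $p$ be the weights at $c$. Then $p\cdot V\le0$, so $p_AW_{Aj}+p_BW_{Bj}\le0$ for each $j$. If $x$ satisfies (8), then $x^+\ne0$ and $p\cdot x\le0$. So exactly one coordinate $x_i$ is positive, and $W_{ii}=\lambda\ge1$. Conversely, if $W_{ii}\ge1$, then $W_{ji}<0$ for $j\ne i$, and the $i$th column of $W$ satisfies (8).

(c) Suppose $c$ is not IR, or is Pareto dominated. In a generic game, domination is strict for both players. For small $\sigma$, (4) then contradicts Proposition 1. The remaining pairs are recoverable by Proposition 2(b), and part (a) applies. ∎

**Proof of Proposition 4.** (a) Let $r$ be as in the definition of stability, and let $\sigma\le r/2$. By inertia, $c$ is played at each of the first $t$ dates with positive probability. For large $t$ this implies $|H_t-h(c)|\le r$. The continuation is the same process with $n+t$ in place of $n$, so for large $t$ it satisfies (4) with probability at least $1/2$. This proves the first assertion.

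For the second, (11) gives

$$\sum_{k<t}\chi(\gamma_k)=\sum_{k<t}(U-P_{H_k}U)(\gamma_k)+\sum_{k<t}(P_{H_k}-P)U(\gamma_k).$$

The first sum on the right is a martingale with bounded increments plus a bounded term, so it is $o(t)$ almost surely. By (13), the second is at most $K\sigma t+o(t)$ on the event just obtained. The number of plays other than $c$ differs from the left side by another martingale with bounded increments.

(b) Since $W_{BA}<0$, the number $q^*=-W_{BA}/W_{AA}$ is positive. Consider the cone in which $x_A>0$ and $q=-x_B/x_A$ lies in $[0,2q^*]$. There, (14) reads

$$\dot x_A=(W_{AA}-1)x_A,\qquad\dot q=W_{AA}(q^*-q).$$

So $\Phi_1$ multiplies $x_A$ by $e^{W_{AA}-1}>1$ and sends $q$ into a compact subinterval of $(0,2q^*)$. Apply (15) with $T=1$ and a small $\omega$, which fixes $r$. If $\sigma/d$ is small, induction shows that $\bar x(k)$ stays in the cone and $\bar x_A(k)$ grows geometrically until $|\bar x(k)|>r$.

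(c) Take a small $\eta>0$. Choose $r$ so that the error in (12) is at most $\eta(|x|+\sigma)$ when $|x|,\sigma\le2r$. Suppose that $\limsup|H_t-h(c)|\le r$ with positive probability. Choose such a realization for which Lemma 1(a) holds for all $T$ and $\delta$.

Along a subsequence, the translates $\bar x(k+\cdot)$ converge locally uniformly to a Lipschitz function $x$, defined on all of $\mathbb R$ and bounded by $r$. On bounded intervals it is a uniform limit of mean paths, so it satisfies the integrated form of the bound from (12). Put $e=\sup_\theta|x(\theta)|+\sigma>0$. Since $|\psi_B(x)-x_B^+|\le\eta\sigma$, almost everywhere

$$\dot x_i=-x_i+W_{iA}\psi_A(x)+W_{iB}x_B^++O(\eta e),\qquad i=A,B.\tag{16}$$

Constants here and below depend only on $W$ and $\zeta$.

Because $W_{BA}<0$, we have $\dot x_B\le-(1-W_{BB})x_B+K\eta e$ when $x_B>0$. As $x_B$ is bounded in backward time, $x_B^+\le K\eta e$ at all times.

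The function $y\mapsto-y+W_{AA}E(y-\zeta)^+$ is continuous and is positive at zero. It is at least $|y|$ for $y<0$, and by Jensen's inequality at least $(W_{AA}-1)y$ for $y>0$. So it is at least $k_0(|y|+1)$ for some $k_0>0$. Rescaling by $\sigma$ and using (16),

$$\dot x_A\ge k_0(|x_A|+\sigma)-K\eta e.$$

Suppose the right side is positive at some time. If $x_A\ge0$ at that time, then $x_A$ is unbounded in forward time. If $x_A<0$, it is unbounded in backward time. Hence $|x_A|+\sigma\le K\eta e$ at all times.

Since $\psi_A(x)\le|x_A|+\sigma$, equation (16) now gives $\dot x_B=-x_B+O(\eta e)$. Boundedness implies $|x_B|\le K\eta e$. Altogether $e\le K\eta e$, which is impossible if $\eta$ is small enough. ∎

**Proof of Proposition 5.** Suppose that both failures occur and $f(c)\ge f(c')$. Let $p$ and $p'$ be weights at $c$ and $c'$, taking $p=p'$ if $c=c'$. If $c\ne c'$, then $f(c)>f(c')$, $g(c)<g(c')$, and

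$$\frac{p_B}{p_A}<\frac{f(c)-f(c')}{g(c')-g(c)}<\frac{p'_B}{p'_A}.$$

In either case $g(c)\le g(c')$ and $p_B/p_A\le p'_B/p'_A$.

*Step 1: counting redraws.* An *A-episode* starts at $c$ with a redraw by A, and follows the frozen process at $c$ until $c$ is next played. Let $N_A$ and $N_B$ be the players' expected numbers of redraws, including the initial one. They are finite by Proposition 2. By proportionality, with sums taken over the episode,

$$N_A-1=\kappa_AE\sum(f(c)-f(c_t))^+,\qquad N_B=\kappa_BE\sum(g(c)-g(c_t))^+.$$

Put $Q=E\sum(f(c_t)-f(c))^+$. By (7), $W_{AA}-1=\kappa_AQ-N_A$. So the failure of A's constraint gives $Q\ge N_A/\kappa_A>0$. Whenever $f(c_t)>f(c)$, we have $p_A(f(c_t)-f(c))<p_B(g(c)-g(c_t))$. Hence $p_AQ<p_BN_B/\kappa_B$.

Define $N'_A$ and $N'_B$ in the same way for a *B-episode* at $c'$, and repeat the argument. All four numbers are then positive, and

$$\frac{N_A}{N_B}<\frac{\kappa_Ap_B}{\kappa_Bp_A}\le\frac{\kappa_Ap'_B}{\kappa_Bp'_A}<\frac{N'_A}{N'_B}.\tag{17}$$

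*Step 2: two lattice paths.* Take independent random variables $a_1,a_2,\ldots\sim\nu_A$, $b_1,b_2,\ldots\sim\nu_B$, and $Y_{ij}$ uniform on $(0,1)$. Label the site $(i,j)$ with the pair $(a_i,b_j)$. A step *right* raises $i$ by one, a step *up* raises $j$ by one, and a *diagonal* step raises both.

Both paths start at $(1,1)$. At a site labelled $c$, the first path steps right. At any other site, let $s_A,s_B$ be the redraw probabilities at that label under aspirations $h(c)$. They are not both zero, because $c$ is a frontier outcome. Put $z=s_A+s_B-s_As_B$. The path steps right if $Y_{ij}<1-s_B/z$, up if $Y_{ij}>s_A/z$, and diagonally otherwise. The resulting probabilities are those that only A, only B, or both redraw, given that somebody does. The second path is defined in the same way using aspirations $h(c')$, except that its forced step is up, at sites labelled $c'$.

A path never revisits a site, and each new row or column carries a fresh draw. So after its first visit to the label $c$, the first path is a sequence of independent A-episodes, with the dates at which nobody redraws deleted. By the law of large numbers, $i/j\to N_A/N_B$ along it almost surely. Likewise $i/j\to N'_A/N'_B$ along the second path.

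*Step 3: the paths do not cross.* Order the steps as right $>$ diagonal $>$ up. At any site, the first path's step is at least the second's. This is clear at the labels $c$ and $c'$. At any other label, $s_A$ is weakly larger and $s_B$ weakly smaller under $h(c)$ than under $h(c')$. Both thresholds $1-s_B/z$ and $s_A/z$ are nondecreasing in $s_A$ and nonincreasing in $s_B$, so the claim holds there too.

Interpolate the paths linearly, and let $\Delta_1(k)$ and $\Delta_2(k)$ be their values of $i-j$ where $i+j=k$. At an integer $k$, a path is at a site if its value has the parity of $k$, and at the midpoint of a diagonal step otherwise. From $k$ to $k+1$ its value changes by at most one, and does not change if it is at a midpoint. We show by induction that $\Delta_1\ge\Delta_2$.

- If $\Delta_1(k)=\Delta_2(k)$, the paths are at the same site or the same midpoint. The ordering of steps preserves the inequality.
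- If the difference is one, one of the paths is at a midpoint, so the difference falls by at most one.
- If the difference is at least two, it falls by at most two.

Hence $N_A/N_B\ge N'_A/N'_B$, which contradicts (17). ∎

The last lemma allows any number of players. Lemma 1, Proposition 2(a), Lemma 3, the estimate (15) and the "only if" half of Proposition 3(a) hold for $J$ players with the same proofs, once the exponent in $p_0$ is changed to $J$. So a recoverable profile with a self-sustaining disturbance is not stable.

**LEMMA 5.** *Let $J\ge2$ players use a switching rule with uniform redraws and the same function $s$, where $s'(0)>0$. Put $b_2=1$, and $b_J=3/2$ for $J\ge3$. Suppose $d_1,d_2>0$ satisfy*

$$b_J\,\frac{d_2}{s(d_2)}>\frac{d_1}{s(d_1)}.$$

*Then there is a cooperation game of range $(J-1)\max(d_1,d_2)$ in which $c^*$ is not stable.*

**Proof.** There are $m$ actions, linearly ranked. The highest is called X, the second C, and the rest *ordinary*. Unanimous play of C, denoted $c^*$, pays zero. Every other unanimous profile pays $-d_1$ to each player.

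At a profile that is not unanimous, the *winners* are those using the highest action present. Each other player loses $d_2$ if that action is X, and $d_1$ otherwise. The winners share equally a fraction $\omega\in(0,1)$ of the total loss. This is a cooperation game of the stated range. The profile $c^*$ is recoverable: the losers may all draw the winners' action, and at a unanimous profile other than $c^*$ everybody may draw C.

Let $M$ be player 1's expected total gain from a redraw at $c^*$. Play in the frozen process does not depend on $\omega$, so $M$ is continuous in $\omega$. We show that at $\omega=1$, $M\to\infty$ as $m\to\infty$.

*Before the first unanimous profile.* Player 1 draws on average $(m-2)/2$ ordinary actions before he draws C or X. Each costs him $d_1/s(d_1)$ in expectation. With probability $1/2$ he draws X first, and he then remains a winner until play is unanimous.

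While he is the sole winner, he gains $(J-1)d_2$ per date, and this phase ends with probability at most $(J-1)s(d_2)/m$ per date. So it yields at least $md_2/s(d_2)$. If $J\ge3$, then with probability $1-O(1/m)$ it ends with exactly one opponent drawing X. By the same calculation, the phase with two winners yields at least $md_2/(2s(d_2))$. His expected gain before unanimity is therefore at least

$$\frac m2\Big(b_J\frac{d_2}{s(d_2)}-\frac{d_1}{s(d_1)}\Big)-O(1).$$

*From the first unanimous profile on.* By symmetry all players have the same expected gain, and payoffs sum to zero at profiles that are not unanimous. So this gain is $-d_1$ times the expected number of dates at unanimous profiles other than $c^*$. We bound that number independently of $m$.

Give each player an i.i.d. list of future draws. At a date when all play X, with probability at least $(s(d_1)/2)^J$ everybody redraws and C precedes X in every list. In that event X never reappears. So the expected number of such dates is at most $K_0=(2/s(d_1))^J$.

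A player who draws X keeps it until the next such date. So in the initial stretch, and in the stretch that begins at each such date, each player makes at most $m$ draws on average. The expected total number of draws is thus at most $Jm(K_0+1)$. Whenever some players redraw, the next profile is unanimous with probability at most $1/m$. At a unanimous profile other than $c^*$, the next redraw comes within $1/s(d_1)$ dates on average. The required number is therefore at most $J(K_0+1)/s(d_1)$.

It follows that $W_{11}=s'(0)M>1$ for $m$ large and $\omega$ close enough to one. The entries of the first column of $W$ have a nonpositive sum, and those other than $W_{11}$ are equal by symmetry. They are therefore negative, and this column satisfies (8). ∎

**Proof of Proposition 6.** In any two-player cooperation game, $c^*$ is recoverable. At any other pair somebody is disappointed, and he may draw his opponent's action while the opponent stays. At a symmetric pair other than $c^*$ both are disappointed, and they may draw $c^*$ together. Also, $c^*$ is a frontier outcome, and $W_{AA}=W_{BB}$ by symmetry.

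If $s$ is proportional on $[0,D]$, Proposition 5 shows that this common value is less than one. Then $c^*$ is stable by Proposition 3(b).

If $s$ is not proportional on $[0,D]$, there are $d_1,d_2\in(0,D]$ with $d_2/s(d_2)>d_1/s(d_1)$. Apply Lemma 5 with $J=2$. ∎

**Proof of Proposition 7.** Apply Lemma 5 with $d_1=d_2=D/(J-1)$. ∎
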